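# The exact load limit of single-bus DC microgrids with constant power load under distributed control

Claude

*Autonomous unpublished manuscript*

**Abstract**

A constant power load (CPL) can destabilize a DC microgrid. This paper determines how much CPL power is compatible with distributed current sharing and voltage recovery. The model has one bus, ideal converters, resistive cables and a connected undirected communication graph. Communication weights and gains that stabilize the equilibrium exist if and only if the load is below $v_{ref}^2\sum_i 1/(r_i+c_i)$, where $r_i$ and $c_i$ are the cable and virtual resistances. One bus-voltage sensor suffices, and one design covers the whole range. The limit can exceed the earlier bound, which was believed to be necessary, by an arbitrarily large factor. With these weights, stabilization is semiglobal on the high-voltage branch, and a barrier term makes it global on that branch. For prescribed weights, closed-form gain conditions are given under explicit restrictions on the converter parameters. Constant delays and a class of multi-bus networks are treated at the small-signal level.

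## 1. Introduction

The distributed generators (DGs) of a DC microgrid must share the load current, hold the bus voltage at its reference and remain stable. Droop control meets the first two goals only approximately, so a consensus layer is often added. This layer interacts with the negative incremental resistance of a CPL.

Liu et al. (2017) studied this interaction for parallel converters on one bus. Let $v$ be the reference voltage, $k_i$ the sharing coefficients, and $d_i=r_i+c_i$. Put

$$P_{\sup}=v^2\frac{(\sum_i k_i)^2}{\sum_i k_i^2d_i},\qquad P_{\max}=v^2\sum_i\frac1{d_i}. \tag{1}$$

Their main result (Theorems 1 and 3) gives small-signal stability if the load satisfies $P<P_{\sup}$ and the gains satisfy $b_1>\gamma_1b_2$. Here $b_1$ is the consensus gain, $b_2$ is the voltage gain, and $\gamma_1$ is computed from the eigenvectors of a load-dependent matrix. They inferred that $P<P_{\sup}$ is also necessary. They left two problems open: the conservativeness of their condition, and global stabilization.

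Other controllers have received much attention. De Persis, Weitenberg and Dörfler (2016) prove local convergence of power consensus when an equivalent conductance matrix is positive definite. Nahata, Turan and Ferrari-Trecate (2020), Sadabadi (2021), and Braitor, Konstantopoulos and Kadirkamanathan (2022) give sufficient conditions for schemes with converter dynamics. For fixed sources, positive definiteness of the power-flow Jacobian characterizes long-term voltage stability (Jeeninga, De Persis & van der Schaft, 2023). On one bus this static criterion reads $P<P_{\max}$, but it says nothing about the consensus and recovery integrators. To our knowledge, it has not been shown that the controller of Liu et al. can reach it.

The contributions are the following.

- **Exact limit.** For every connected graph and every nonempty set of voltage-sensing DGs, stabilizing weights and gains exist exactly when $P<P_{\max}$ (Theorem 6). With one sensor, the weights are explicit and do not depend on any resistance.
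- **Large signals.** With these weights, high voltage gain gives semiglobal stability on the high-voltage branch. A barrier term gives global stability above a prescribed voltage floor (Theorem 5).
- **Prescribed weights.** If an explicit graph-independent number $\gamma$ is positive, the condition $b_1>\gamma_1b_2$ can be dropped, and a closed-form gain condition covers $P_{\sup}<P<P_{\max}$ (Theorem 2). The order of the parameter mismatch that arbitrary weights tolerate is also determined (Theorem 3).
- **Extensions.** Constant delays do not change the small-signal limit (Theorem 7). An exact criterion also holds for multi-bus networks whose grounded incremental conductance matrix is positive definite (Theorem 8).

Section 2 describes the model and Section 3 contains the analysis. Section 4 revisits the example of Liu et al., and Section 5 concludes.

## 2. Distributed control framework

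### 2.1. Basic model and assumptions

We use the model of Liu et al. (2017). There are $n\ge2$ ideal controllable voltage sources. Source $i$ has voltage $u_i$ and delivers the current $i_i$ through the resistance $r_i$ to a bus with voltage $u>0$. The bus feeds an ideal CPL $P>0$. Thus $u_i=r_ii_i+u$ and $u\sum_i i_i=P$.

### 2.2. Graph theory

The communication graph is undirected and connected. Its links have weights $a_{ij}=a_{ji}>0$, and its Laplacian is $L$. The all-ones vector is $\mathbf 1$, and $e_1$ is the first unit vector. A prime on a vector deletes its first entry. A prime on a matrix deletes its first row and column.

### 2.3. Stabilizing distributed control

The control law is

$$u_i=v+x_i-c_ii_i,\qquad \dot x_i=\frac{b_1}{k_i}\sum_j a_{ij}\Big(\frac{i_j}{k_j}-\frac{i_i}{k_i}\Big)+b_2g_i(v-u). \tag{2}$$

Here $b_1,b_2,k_i,d_i>0$. The vector $g$ is nonnegative and nonzero, and $g_i>0$ means that DG $i$ senses the bus voltage. Define

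$$D=\operatorname{diag}\{d_i\},\quad K=\operatorname{diag}\{1/k_i\},\quad A=KLK,\quad w=D^{-1}\mathbf 1,\quad \eta=v-u.$$

The matrix $A$ is positive semidefinite with kernel $\operatorname{span}(k)$. The closed loop is

$$Di=x+\eta\mathbf 1,\qquad u\,\mathbf 1^Ti=P,\qquad \dot x=-b_1Ai+b_2g\eta. \tag{3}$$

### 2.4. Steady-state analysis

Multiplying $\dot x=0$ by $k^T$ gives $\eta=0$, and then $Ai=0$. Hence the unique equilibrium is $u=v$, $i^*=Pk/(v\mathbf 1^Tk)$, $x^*=Di^*$.

Write $p=P/v^2$, $Y_0=P_{\sup}/v^2$ and $Y=P_{\max}/v^2=\mathbf 1^Tw$. By the Cauchy–Schwarz inequality, $Y_0\le Y$, with equality exactly when all products $k_id_i$ coincide. The ratio $Y/Y_0$ is unbounded: for two equally rated DGs it is $(d_1+d_2)^2/(4d_1d_2)$.

Eliminating $i$ from (3) gives

$$v+\frac{w^Tx}{Y}=u+\frac{P}{Yu}. \tag{4}$$

The right side has its minimum at $u_c=\sqrt{P/Y}$. The *high-voltage branch* $\Omega$ is the set of solutions $(x,u)$ of (4) with $u>u_c$. On $\Omega$, system (3) is a smooth ordinary differential equation. The equilibrium lies in $\Omega$ exactly when $P<P_{\max}$.

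## 3. Stability analysis

**Definition 1.** A matrix is *positive stable* if all its eigenvalues have positive real parts. The equilibrium is called *stable* if the algebraic equations are nonsingular there and the linearization is exponentially stable.

Four lemmas are used below.

**Lemma 1** (Fisher & Fuller, 1958; Ballantine, 1970). If all leading principal minors of a real square matrix $F$ are positive, there is a positive diagonal matrix $W$ such that $WF$ is positive stable.

**Lemma 2.**

(a) There is $c_0>0$ such that $\det(b_1A+gz^T)=c_0(k^Tg)(z^Tk)$ for all $z$.

(b) For real vectors $y,z$, the eigenvalues of $\frac12(yz^T+zy^T)$ are at least $\frac12(y^Tz-|y||z|)$.

**Lemma 3.** Let $\kappa\in\mathbb R^n$ have positive entries, and let $a=(a_{12},\dots,a_{1n})^T$, with zeros for absent links. Suppose that

$$(\mathbf 1^Ta)\,\kappa'^T(L')^{-1}\kappa'<(\kappa_1+\mathbf 1^T\kappa)^2. \tag{5}$$

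If $M$ is real symmetric positive definite and $\operatorname{Re}s\ge0$, then the equations $\kappa^Ty=0$ and $sMy'+(Ly)'=0$ imply $y=0$.

Moreover, (5) can always be met by changing only the weights at node 1, as follows. Take a spanning tree rooted at node 1 that contains all links at that node. For $j\neq1$, let $\bar\kappa_j$ be the sum of $\kappa$ over the subtree rooted at $j$, and let $\bar a_j$ be the weight of the link from $j$ to its parent. Let $\mathcal E=\sum\bar\kappa_j^2/\bar a_j$, summed over the nodes $j\ne1$ not adjacent to node 1. For each neighbor $j$ of node 1, set $a_{1j}=\sigma\bar\kappa_j$, where $\sigma>0$ and $\sigma\mathcal E\le4\kappa_1$.

**Lemma 4.** Let $M=\operatorname{diag}\{m_i\}$ be positive, let $r\ge2$, and put $\|y\|_r^r=\sum m_i|y_i|^r/\sum m_i$. For $\operatorname{Re}s\ge0$ and $s\ne0$,

$$\|s(sM+L)^{-1}M\zeta\|_r\le\frac{r}{2\sqrt{r-1}}\,\|\zeta\|_r .$$

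(Lemmas 2–4 are proved in Appendix A. Lemma 2 is standard, and Lemma 4 is a form of the sector estimate of Liskevich and Perelmuter (1995).)

### 3.1. Small-signal model

Linearizing (3) gives $\eta=\mathbf 1^T\Delta i/p$ and $\Delta x=(D-\mathbf 1\mathbf 1^T/p)\Delta i$. For $p\neq Y$, therefore,

$$\frac{d\Delta i}{dt}=-J\Delta i,\qquad J=\Big(D-\frac{\mathbf 1\mathbf 1^T}{p}\Big)^{-1}\Big(b_1A-\frac{b_2\,g\mathbf 1^T}{p}\Big). \tag{6}$$

This is the matrix $J_1$ of Liu et al. Define

$$\mu=w^TAw=\sum_{i<j}a_{ij}\Big(\frac1{k_id_i}-\frac1{k_jd_j}\Big)^2.$$

**Theorem 1.** If $P\ge P_{\max}$, no weights and gains make the equilibrium stable. If fixed weights and gains make it stable for every $P<P_{\max}$, then $b_2\,w^Tg\ge b_1\mu$.

**Proof.** At $P=P_{\max}$ we have $v=u_c$, so (4) is singular at the equilibrium. For $p\neq Y$, the matrix $D-\mathbf 1\mathbf 1^T/p$ has determinant $(1-Y/p)\det D$ and inverse $D^{-1}-ww^T/(Y-p)$. Together with Lemma 2(a), this gives

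$$\det J=\frac{c_0b_2(k^Tg)(\mathbf 1^Tk)}{(Y-p)\det D},\qquad \operatorname{tr}J=b_1\operatorname{tr}(D^{-1}A)+\frac{b_2w^Tg-b_1\mu}{Y-p}. \tag{7}$$

If $p>Y$, then $\det J<0$, so $J$ has a negative real eigenvalue. If $b_2w^Tg<b_1\mu$, then $\operatorname{tr}J\to-\infty$ as $p\uparrow Y$. ∎

We next reduce (6) to a scalar equation. Without delays, only the ratio $\beta=b_2/b_1$ affects stability, so we rescale time to make $b_1=1$.

Choose an orthonormal eigenbasis of $D^{-1/2}AD^{-1/2}$, with eigenvalues $0=\lambda_0<\lambda_1\le\dots\le\lambda_{n-1}$. Let $\alpha_l$ and $h_l$ be the coordinates of $D^{-1/2}\mathbf 1$ and $D^{-1/2}g$ in this basis. The vectors $\alpha$ and $h$ collect the coordinates with $l\ge1$. Then

$$\alpha_0=\frac{\mathbf 1^Tk}{\sqrt{k^TDk}},\quad h_0=\frac{k^Tg}{\sqrt{k^TDk}},\quad \alpha_0^2=Y_0,\quad|\alpha|^2=Y-Y_0,\quad \sum_l\lambda_l\alpha_l^2=\mu.$$

Let $\operatorname{Re}s\ge0$ and $s\neq0$, so that $sD+A$ is invertible. Put $\varphi_l=s\alpha_l/(s+\lambda_l)$ for $l\ge1$, and

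$$U(s)=\alpha^T\varphi,\qquad N(s)=s\mathbf 1^T(sD+A)^{-1}g=\alpha_0h_0+h^T\varphi. \tag{8}$$

An eigenvector $y$ of $-J$ with eigenvalue $s$ satisfies $(sD+A)y=(s\mathbf 1+\beta g)\mathbf 1^Ty/p$. Hence $s$ is an eigenvalue exactly when $p=\mathbf 1^T(sD+A)^{-1}(s\mathbf 1+\beta g)$, that is, when

$$s\big(Y_0-p+U(s)\big)+\beta N(s)=0. \tag{9}$$

An equivalent form is

$$s(Y-p)-\sum_{l\ge1}\lambda_l\alpha_l^2\frac{s}{s+\lambda_l}+\beta N(s)=0. \tag{10}$$

By (7), $s=0$ is never an eigenvalue.

### 3.2. Stability conditions for prescribed weights

Theorem 1 leaves two questions.

1) When can the two gains alone reach $P_{\max}$?
2) Can $P_{\max}$ always be reached if the weights are chosen as well?

For the first question, define

$$\gamma=\tfrac12\Big(w^Tg+\alpha_0h_0-\sqrt{(Y-Y_0)(g^TD^{-1}g-h_0^2)}\Big). \tag{11}$$

This number depends on $d$, $k$ and $g$, but not on the graph or the load.

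**Theorem 2.** Let $\gamma>0$ and $P<P_{\max}$. The following hold for every connected graph and all weights.

(a) If $P\le P_{\sup}$, the equilibrium is stable for all $b_1,b_2>0$.

(b) If $P>P_{\sup}$, it is stable whenever

$$\frac{b_2}{b_1}>\frac{\mu}{\gamma}\cdot\frac{P-P_{\sup}}{P_{\max}-P_{\sup}}. \tag{12}$$

**Proof.** Since $w^Tg=\alpha_0h_0+\alpha^Th$, we have $\gamma=\alpha_0h_0+\frac12(\alpha^Th-|\alpha||h|)$. For $\operatorname{Re}s\ge0$ and $l\ge1$,

$$\frac{|s|^2}{|s+\lambda_l|^2}\le\operatorname{Re}\frac{s}{s+\lambda_l}\le1 .$$

It follows that $\operatorname{Re}U\ge|\varphi|^2$ and

$$\operatorname{Re}h^T\varphi\ge\sum_{l\ge1}\min(\alpha_lh_l,0)\ge\tfrac12(\alpha^Th-|\alpha||h|).$$

Lemma 2(b) also gives $\operatorname{Re}\big(h^T\varphi\,\overline{\alpha^T\varphi}\big)\ge\frac12(\alpha^Th-|\alpha||h|)|\varphi|^2$. Therefore

$$\operatorname{Re}N\ge\gamma,\qquad \operatorname{Re}(N\bar U)\ge\gamma|\varphi|^2. \tag{13}$$

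(a) Put $\delta=Y_0-p\ge0$. Suppose that (9) has a root $s\ne0$ with $\operatorname{Re}s\ge0$. Multiplying (9) by $\delta+\bar U$ and taking real parts gives

$$0\ge(\operatorname{Re}s)|\delta+U|^2+\beta\gamma(\delta+|\varphi|^2).$$

Hence $\delta=0$ and $\alpha=0$. Then $p=Y$, a contradiction.

(b) Suppose that (9) has a root $s=\mathrm j\omega\ne0$. At this point $\operatorname{Re}(s\bar U)=\sum\lambda_l|\varphi_l|^2$. Multiplying (9) by $\bar U$ and using (13) gives

$$\beta\gamma|\varphi|^2\le(p-Y_0)\sum_l\lambda_l|\varphi_l|^2 .$$

Now $|\varphi_l|^2=\alpha_l^2\,\omega^2/(\omega^2+\lambda_l^2)$, and the fraction decreases with $\lambda_l$. Chebyshev's sum inequality with weights $\alpha_l^2$ yields

$$\sum_l\lambda_l|\varphi_l|^2\le\frac{\mu}{Y-Y_0}|\varphi|^2.$$

Since $\varphi\neq0$, this contradicts (12). The same argument applies to every load between $P_{\sup}$ and $P$. On that interval $J$ is continuous and has no eigenvalue on the imaginary axis. It is positive stable at $P_{\sup}$ by (a), and hence also at $P$. ∎

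**Remark.** If all DGs sense the voltage with unit weight, then $h=\alpha$ and $\gamma=Y_0>0$. Part (b) therefore shows that $P<P_{\sup}$ is not necessary for stability. This does not conflict with Theorem 1 of Liu et al., which concerns the consensus loop alone. Above $P_{\sup}$ that loop is unstable, and the voltage loop stabilizes it. This is why (12) bounds $b_2/b_1$ from below, whereas the earlier condition bounds it from above.

When few DGs sense the voltage, $\gamma$ may be negative. A second condition is useful in that case. Define the *mismatch* $\varepsilon$ and the *sensor sparsity* $\Lambda\ge1$ by

$$\varepsilon=\frac{\max k_id_i-\min k_id_i}{\max k_id_i+\min k_id_i},\qquad \Lambda=\frac{k^TDk}{k^Tg}\max_i\frac{g_i}{k_id_i}.$$

For $n$ identical DGs with one sensor, $\Lambda=n$. Let $\bar w$ be the midpoint of the range of the numbers $1/(k_id_i)$, and put

$$\Gamma=\sqrt{\mathrm e\,(1+\tfrac12\ln\Lambda)},\qquad\tilde\gamma=\bar w\,(k^Tg)(1-\varepsilon\Gamma).$$

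**Theorem 3.**

(a) Let $\varepsilon\Gamma<1$. For every connected graph and all weights, the equilibrium is stable for all $P<P_{\max}$ whenever $\tilde\gamma b_2>\mu b_1$.

(b) The order $1/\sqrt{\ln\Lambda}$ of the mismatch is optimal. For every sufficiently large integer $m$, there is a microgrid with unit weights, $n=\Lambda=2^{m+1}-1$ and $\varepsilon\le6/\sqrt m$, in which no gains stabilize any load sufficiently close to $P_{\max}$.

**Proof.** (a) Write $1/(k_id_i)=\bar w(1+\zeta_i)$, where $|\zeta_i|\le\varepsilon$. With $M=\operatorname{diag}\{k_i^2d_i\}$, we have $sD+A=K(sM+L)K$ and $k=\bar wM(\mathbf 1+\zeta)$. Hence

$$N(s)=\bar w\,(k^Tg)\Big(1+\sum_i\nu_iy_i\Big),\qquad \nu_i=\frac{k_ig_i}{k^Tg},\qquad y=s(sM+L)^{-1}M\zeta .$$

The $\nu_i$ sum to one and satisfy $\nu_i\le\Lambda m_i/\sum_j m_j$. Hölder's inequality and Lemma 4 give

$$\Big|\sum_i\nu_iy_i\Big|\le\Lambda^{1/r}\|y\|_r\le\Lambda^{1/r}\frac{r}{2\sqrt{r-1}}\,\varepsilon .$$

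Take $r=2+2\ln\Lambda$. Then $\Lambda^{2/r}\le\mathrm e$ and $r^2/(r-1)\le r+2$, so the right side is at most $\varepsilon\Gamma$. Thus $\operatorname{Re}N\ge\tilde\gamma$ for $\operatorname{Re}s\ge0$, $s\neq0$. The left side of (10) then has real part at least $\beta\tilde\gamma-\mu>0$.

(b) The construction is given in Appendix B. ∎

**Remark.** If $\Lambda\le100$, then $\Gamma<3$. Part (a) then allows the products $k_id_i$ to differ by a factor of two, on any graph.

### 3.3. Exact load limit and large-signal stability

By Theorem 3(b), the gains alone do not always suffice. We now choose the weights so that the motion remaining under perfect voltage regulation, the zero dynamics, is stable. The use of high gain with stable zero dynamics is classical (Byrnes & Isidori, 1991). The barrier below follows the idea of funnel control (Ilchmann, Ryan & Sangwin, 2002). The new steps are the choice of weights and an estimate that is uniform up to $P_{\max}$.

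Put $\hat g=g/(w^Tg)$ and $\Pi=I-\hat gw^T$. The matrix $\Pi$ projects onto $w^\perp$ along $g$. Let $R$ be the restriction of $\Pi AD^{-1}$ to $w^\perp$. It depends on neither the load nor the gains. Writing an eigenvector as $Dz$, we see that $-s$ is an eigenvalue of $R$ exactly when some $z\ne0$ satisfies

$$\mathbf 1^Tz=0,\qquad (sD+A)z\in\operatorname{span}(g). \tag{14}$$

**Theorem 4.**

(a) If $\gamma>0$ or $\varepsilon\Gamma<1$, then $R$ is positive stable for all weights.

(b) If only DG 1 senses the voltage and (5) holds with $\kappa=k$, then $R$ is positive stable for all $d_1,\dots,d_n>0$.

(c) For every connected graph and all $d$, $k$, $g$, there are positive link weights for which $R$ is positive stable.

**Proof.** (a) Suppose that $z\ne0$, $\mathbf 1^Tz=0$ and $(sD+A)z=tg$, with $\operatorname{Re}s\ge0$. If $s\neq0$, then $t\neq0$ and $0=\mathbf 1^Tz=tN(s)/s$. But $\operatorname{Re}N>0$ by the two preceding proofs. If $s=0$, multiplication by $k^T$ gives $t=0$. Then $z\in\operatorname{span}(k)$, which contradicts $\mathbf 1^Tz=0$.

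(b) Put $y=Kz$ in (14). Then $k^Ty=0$, and rows $2,\dots,n$ give $sMy'+(Ly)'=0$ with $M=\operatorname{diag}\{k_i^2d_i\}_{i\ge2}$. Lemma 3 excludes $\operatorname{Re}s\ge0$.

(c) First use only the links of a spanning tree. Let $E$ be $K$ times its $n\times(n-1)$ incidence matrix, and let $W$ be the diagonal matrix of its weights. Then $A=EWE^T$ and $R=(\Pi E)(WE^TD^{-1})$. Both factors act between spaces of dimension $n-1$. So $R$ has the same eigenvalues as $WF$, where $F=E^TD^{-1}\Pi E$.

Take a nonempty subset of the tree links, and let $E_0$ consist of the corresponding columns of $E$. By the rank-one determinant formula and $w^T\hat g=1$, the associated principal minor of $F$ is

$$\det(E_0^TD^{-1}E_0)\cdot(D^{-1/2}\mathbf 1)^T\,\mathcal P\,(D^{-1/2}\hat g),$$

where $\mathcal P$ is the orthogonal projection onto $\ker(E_0^TD^{-1/2})$. The first factor is positive because $E_0$ has independent columns.

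The chosen links form a forest on the $n$ nodes. For each component $C$, let $k_C$ agree with $k$ on $C$ and vanish elsewhere. The vectors $D^{1/2}k_C$ are an orthogonal basis of the kernel. The second factor therefore equals

$$\sum_C\frac{(\mathbf 1^Tk_C)(\hat g^Tk_C)}{k_C^TDk_C}>0.$$

Lemma 1 now supplies $W$. By continuity, $R$ stays positive stable when the remaining links receive sufficiently small positive weights. ∎

Suppose now that $R$ is positive stable. Let $S$ be the positive definite solution of $SR+R^TS=I$ on the Euclidean space $w^\perp$. Define

$$f_\theta=w-\theta YD^{-1}\hat g,\quad z_\theta=D^{-1}Aw-2S\Pi Af_\theta,\quad \beta_0=\max_{\theta\in\{0,1\}}\frac{\frac12|z_\theta|^2+w^TAf_\theta}{w^Tg}. \tag{15}$$

The number $\beta_0$ does not depend on $P$.

**Theorem 5.** Let $R$ be positive stable, and let $b_2>\beta_0b_1$.

(a) The equilibrium is stable for every $P<P_{\max}$.

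(b) Fix $P<P_{\max}$ and a compact set $\mathcal K\subset\Omega$. If $b_2/b_1$ is sufficiently large, every solution of (3) that starts in $\mathcal K$ remains in $\Omega$ and converges to the equilibrium.

(c) Fix $u_{\min}\in(0,v)$, and replace $\eta$ in the equation for $\dot x$ by $\eta u/(u-u_{\min})$. For every $P\le Yu_{\min}^2$, the equilibrium is stable. Moreover, every solution with $u(0)>u_{\min}$ exists for all $t\ge0$, keeps $u>u_{\min}$ and converges to the equilibrium.

**Proof.** Let $\hat\eta$ be the signal fed to the integrators, in either version. In both cases $\eta\hat\eta\ge\eta^2$. Put $\xi=\Pi(x-x^*)$ and $q=-w^T(x-x^*)$. By (4),

$$q=Y\eta-\frac Pu+\frac Pv=\theta Y\eta,\qquad \theta=1-\frac{u_c^2}{uv}.$$

On $\Omega$ we have $0<\theta<1$ and $dq/du=-(Y-P/u^2)<0$. Thus $(\xi,u)\in w^\perp\times(u_c,\infty)$ are coordinates on $\Omega$. Since $x-x^*=\xi-\hat gq$ and $Ai^*=0$, the closed loop becomes

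$$i-i^*=D^{-1}\xi+f_\theta\eta,\quad \dot\xi=-b_1(R\xi+\Pi Af_\theta\eta),\quad \dot q=b_1w^TA(i-i^*)-b_2(w^Tg)\hat\eta. \tag{16}$$

Consider

$$V=\xi^TS\xi+\int_u^v(v-t)\Big(Y-\frac P{t^2}\Big)dt .$$

The integral is positive for $u>u_c$, $u\ne v$, and tends to infinity as $u\to\infty$. Its time derivative is $\eta\dot q$. Hence

$$\begin{aligned}\dot V&=b_1\big(-|\xi|^2+\eta\,z_\theta^T\xi+w^TAf_\theta\,\eta^2\big)-b_2(w^Tg)\eta\hat\eta\\&\le-\tfrac12b_1|\xi|^2-(b_2-\beta_0b_1)(w^Tg)\eta^2 .\end{aligned} \tag{17}$$

The last step uses $\eta z_\theta^T\xi\le\frac12|\xi|^2+\frac12|z_\theta|^2\eta^2$ and the convexity in $\theta$ of the quotient in (15).

Since $Y>p$, the Hessian of $V$ at the equilibrium is positive definite. So (17) gives local exponential stability. This proves (a) and the first claim of (c).

For (b), note that $V$ does not depend on the gains. While a solution from $\mathcal K$ stays in $\Omega$, it satisfies $V\le\max_{\mathcal K}V$. This bounds $\xi$ and $\eta$, so $|w^TA(i-i^*)|\le C$ with $C$ independent of the gains.

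Choose $\underline u\in(u_c,v)$ below all initial voltages. Suppose that

$$b_2(w^Tg)\,\hat\eta(\underline u)>b_1C, \tag{18}$$

which holds when $b_2/b_1$ is large. At $u=\underline u$, (16) then gives $\dot q<0$, that is, $\dot u>0$. The solution therefore stays in the compact set $\{V\le\max_{\mathcal K}V,\ u\ge\underline u\}\subset\Omega$. It exists for all $t\ge0$ and converges by (17).

For (c), we have $u_c\le u_{\min}$. Let $\mathcal K$ be the initial point. Since $\hat\eta\to\infty$ as $u\downarrow u_{\min}$, inequality (18) holds for the given gains when $\underline u>u_{\min}$ is close enough to $u_{\min}$. The same argument then applies. ∎

**Remark.** The controller in (c) needs only an upper bound on the load. If $P$ is known and $u_{\min}=u_c$, its region of attraction is the entire high-voltage branch.

The main result now follows.

**Theorem 6 (exact load limit).** Fix a connected graph and any $d$, $k$, $g$ as in Section 2. Positive link weights and gains that make the equilibrium of (3) stable exist if and only if

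$$P<v^2\sum_{i=1}^n\frac1{r_i+c_i}.$$

One choice of weights and gains serves all these loads. If only one DG senses the voltage, only the links at that DG need to be adjusted, and their weights can be chosen without knowing $r_i$ or $c_i$.

**Proof.** Necessity is Theorem 1. Sufficiency follows from Theorems 4(c) and 5(a). For a single sensor, use Lemma 3 and Theorem 4(b) in place of Theorem 4(c). ∎

### 3.4. Stability conditions with communication delay

Let each occurrence of a current or of the bus voltage in the integrators of (2) have its own constant delay, at most $\tau$. The linearization takes the form

$$\frac{d\Delta i}{dt}=-\sum_lJ_l\,\Delta i(t-\tau_l),\qquad\sum_lJ_l=J.$$

**Theorem 7.** If $P>P_{\max}$, the equilibrium is unstable for all delays. If $J$ is positive stable, the delayed system is stable after both gains are multiplied by any $\sigma>0$ such that

$$\sigma\tau\sum_l\|J_l\|\cdot\sup_{\operatorname{Re}s\ge0}\|s(sI+J)^{-1}\|<1. \tag{19}$$

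Hence the stabilizable loads are again exactly $P<P_{\max}$, although the gains may now depend on $P$.

**Proof.** If $P>P_{\max}$, the function $\det(sI+\sum J_l\mathrm e^{-s\tau_l})$ is negative at $s=0$ by (7). It tends to $+\infty$ along the positive real axis, so it has a positive zero.

If $J$ is positive stable, the supremum in (19) is finite and does not change when $J$ is replaced by $\sigma J$. For $\operatorname{Re}s\ge0$, the scaled characteristic matrix is

$$(sI+\sigma J)\Big[I+\sigma(sI+\sigma J)^{-1}\sum_lJ_l(\mathrm e^{-s\tau_l}-1)\Big].$$

Since $|\mathrm e^{-s\tau_l}-1|\le\tau|s|$, condition (19) makes the bracket invertible. The last claim follows from Theorem 6, because delays do not remove the singularity at $P=P_{\max}$. ∎

### 3.5. Stability conditions with several buses

Replace the common bus by a connected resistive network with conductance Laplacian $G$. In this subsection $u$ is the vector of bus voltages, and bus $l$ carries a CPL $P_l\ge0$. Put $B_{li}=1$ if DG $i$ feeds bus $l$, and $B_{li}=0$ otherwise. DG 1 feeds bus 1 and is the only sensing DG. It regulates the voltage of bus 1.

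Fix an equilibrium with positive voltages $u^*$, and put

$$H=G-\operatorname{diag}\{P_l/u_l^{*2}\},\qquad H_D=H+BD^{-1}B^T.$$

The linearized equations are

$$H\Delta u=B\Delta i,\qquad\Delta x=D\Delta i+B^T\Delta u,\qquad\Delta\dot x=-b_1A\Delta i-b_2\,g\,e_1^T\Delta u .$$

Their algebraic part is nonsingular exactly when $H_D$ is nonsingular.

**Theorem 8.** Assume that $H'$ is positive definite. On any connected communication graph, stabilizing weights and gains exist if and only if $H_D$ is positive definite.

**Proof.** Let $-y_0$ be the first column of $H$ without its first entry, so that $y_0\ge0$. Let $t$ be the vector with $t_1=1$ and $t'=(H')^{-1}y_0$. Then $t^TH$ is a multiple of $e_1^T$, and $e_1^T\operatorname{adj}H=(\det H')\,t^T$.

The irreducible blocks of $H'$ are positive definite with nonpositive off-diagonal entries, so their inverses are entrywise positive. By connectivity, each block meets the support of $y_0$. Hence all entries of $t$ are positive.

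We may assume that $H_D$ is nonsingular. The characteristic polynomial is

$$\chi(s)=\det\begin{bmatrix}sD+b_1A&sB^T+b_2ge_1^T\\-B&H\end{bmatrix}.$$

It has degree $n$ and leading coefficient $\det D\det H_D$. A Schur complement and Lemma 2(a) give

$$\chi(0)=c_0b_2(k^Tg)(\det H')\,t^TBk>0,$$

first for invertible $H$ and then, by continuity, in general.

The submatrix $(H_D)'$ is positive definite. If $H_D$ is not, then $\det H_D<0$, and $\chi$ has a positive zero. This proves necessity.

Now let $H_D$ be positive definite. Set $b_1=1$, and choose the weights by Lemma 3 with $\kappa=K^{-1}B^Tt$. The gain $b_2$ occurs in only one entry of the determinant, so $\chi=\chi_0+b_2\chi_1$ with $\deg\chi_1\le n-1$.

Since $\Delta u=H_D^{-1}BD^{-1}\Delta x$, the trace of the state matrix equals a constant minus $b_2g_1(H_D^{-1})_{11}/d_1$. Hence $\chi_1$ has degree exactly $n-1$. As $b_2\to\infty$, $n-1$ zeros of $\chi$ approach those of $\chi_1$, and the remaining zero tends to $-\infty$.

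At a zero $s$ of $\chi_1$, the linearized equations without the integrator equation of DG 1 have a nontrivial solution with $e_1^T\Delta u=0$. For this solution,

$$t^TB\Delta i=t^TH\Delta u=0,\qquad \Delta u'=(H')^{-1}B'\Delta i'.$$

Thus $y=K\Delta i$ is nonzero and satisfies $\kappa^Ty=0$ and $sMy'+(Ly)'=0$, where

$$M=(K')^{-1}\big(D'+B'^T(H')^{-1}B'\big)(K')^{-1}$$

is positive definite. By Lemma 3, $\operatorname{Re}s<0$. Hence all sufficiently large $b_2$ are stabilizing. ∎

**Remark.** The assumption on $H'$ is static voltage stability with bus 1 held fixed and the DG currents frozen. For one bus it is empty, and $H_D=Y-p$.

## 4. Numerical example

We evaluate the conditions for the six-DG ring of Liu et al. (2017). The values below come from the formulas, not from simulation. The data are $v=200$ V, link weights 100, and

$$d=(7,7,6,10.5,10.5,12),\quad k=(1,1,1,2,2,2),\quad g=(0,0,0,1,1,1).$$

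They give $Y_0=81/152$, $Y=61/84$, $w^Tg=23/84$, $\mu\approx2.5014$ and $\gamma\approx0.27227$. Thus $P_{\sup}\approx21.32$ kW and $P_{\max}\approx29.05$ kW. The certified load rises by 36% with no change of hardware or weights.

| Load | Liu et al. (2017) | Theorem 2 |
|---|---|---|
| 5 kW | $b_1>0.06\,b_2$ | all gains |
| 21 kW | $b_1>114.4\,b_2$ | all gains |
| 21.4 kW | not covered | $b_2\ge0.11\,b_1$ |
| all $P<P_{\max}$ | not covered | $b_2\ge9.19\,b_1$ |

By Theorem 1, covering all $P<P_{\max}$ requires $b_2>9.13\,b_1$. The last row is therefore within 1% of the best possible.

The first row explains their case b, which was stable although it violated their gain condition. Their case d has $P=21.4$ kW and $b_2/b_1=0.5$, and was reported as unstable. By the third row, that behavior cannot be a small-signal instability of (3) with these data. It may be due to the initial state or to converter dynamics outside the model.

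Finally, let only DG 1 sense the voltage. For the same ring, (5) with $\kappa=k$ reads $95<100$. The original weights then reach $P_{\max}$ with one sensor, whatever the resistances are.

## 5. Conclusions

For the single-bus model with adjustable weights and gains, the load limit of the distributed controller is exactly $v^2\sum_i1/(r_i+c_i)$. It does not depend on the graph, the sharing ratios, the number of sensors or constant delays. Without delays, stabilization is semiglobal on the high-voltage branch, and global on that branch when a barrier is added.

Two problems remain open here. One is the exact limit for prescribed weights whose zero dynamics are unstable. The other is the effect of cable inductance and converter bandwidth, which will restrict the usable voltage gain.

## Appendix A. Proofs of Lemmas 2–4

**Proof of Lemma 2.** The matrix $b_1A$ is positive semidefinite with kernel $\operatorname{span}(k)$, so its adjugate is $c_0kk^T$ with $c_0>0$. The rank-one determinant formula gives (a). In (b), every nonzero eigenvalue is one of $\frac12(y^Tz\pm|y||z|)$. ∎

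**Proof of Lemma 3.** We have $(Ly)'=L'y'-ay_1$, where $L'$ is positive definite and $L'\mathbf 1=a$. Eliminating $y_1$ gives

$$(sM+Q)y'=0,\qquad Q=L'+a\kappa'^T/\kappa_1.$$

Put $T=\mathbf 1^T\kappa'$. Apply Lemma 2(b) to $(L')^{-1/2}a$ and $(L')^{-1/2}\kappa'/\kappa_1$. It shows that $Q+Q^T$ is positive definite if

$$2\kappa_1+T-\sqrt{(\mathbf 1^Ta)\,\kappa'^T(L')^{-1}\kappa'}>0,$$

which is (5). Taking the real part of $(y')^H(sM+Q)y'=0$ then gives $y'=0$, and so $y=0$.

The second claim uses Thomson's principle for resistor networks, in the following form. For real $y$ with $y_1=0$, the Cauchy–Schwarz inequality gives

$$(\kappa'^Ty')^2=\Big(\sum_{j\ne1}\bar\kappa_j\,(y_j-y_{\operatorname{parent}(j)})\Big)^2\le\Big(\frac T\sigma+\mathcal E\Big)\,y'^TL'y'.$$

Hence $\kappa'^T(L')^{-1}\kappa'\le T/\sigma+\mathcal E$. Since $\mathbf 1^Ta=\sigma T$, the left side of (5) is at most $T^2+4\kappa_1T<(T+2\kappa_1)^2$. ∎

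**Proof of Lemma 4.** Let $sMy+Ly=sM\zeta$, and put $\psi(z)=|z|^{r-2}z$. Multiplying row $i$ by $\overline{\psi(y_i)}$ and summing gives

$$s\sum_im_i|y_i|^r+\sum_{i<j}a_{ij}(y_i-y_j)\overline{\big(\psi(y_i)-\psi(y_j)\big)}=s\sum_im_i\zeta_i\overline{\psi(y_i)}.$$

As a map of the real plane, $\psi$ has a symmetric Jacobian with eigenvalues $|z|^{r-2}$ and $(r-1)|z|^{r-2}$. By the Kantorovich inequality, this Jacobian turns any vector by at most the angle $\vartheta$ with $\cos\vartheta=2\sqrt{r-1}/r$.

Integrating from $y_j$ to $y_i$ shows that each term of the second sum lies in the convex sector $|\arg z|\le\vartheta$. So does the sum. The point $-s$ is at distance at least $|s|\cos\vartheta$ from this sector. Hence the left side has modulus at least $|s|\cos\vartheta\sum m_i|y_i|^r$. Hölder's inequality on the right side gives $\cos\vartheta\,\|y\|_r\le\|\zeta\|_r$. ∎

## Appendix B. Proof of Theorem 3(b)

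Take the complete binary tree of depth $m>36$ with unit weights and root 1. Let $g=e_1$ and $\omega=m^{-1/2}$. Define $\zeta$ as follows:

- $\zeta_i=-6\omega\sin(\omega l)$ at the nodes of level $l\le m/2$;
- $\zeta_i=0$ at the levels $m/2<l<m$;
- $\zeta$ takes the values $\omega$ and $-\omega$ on each pair of sibling leaves.

Set $k_i=1+\zeta_i$ and $d_i=k_i^{-2}$. Then $\varepsilon\le6\omega$, $\Lambda=n$ and $w^Tg=1$. Also $D^{-1/2}AD^{-1/2}=L$ and $D^{-1/2}\mathbf 1=k$.

Put $s=\mathrm j\omega+z/m$. All estimates below are for $m\to\infty$, uniformly for $z$ in a compact subset of $\operatorname{Re}z>0$.

*Step 1: the limit of $N$.* Let $\sigma_l$ be the sum of the entries of $(sI+L)^{-1}e_1$ over level $l$. The contributions of $\zeta$ at the leaves cancel by symmetry, so

$$N(s)=1-6s\omega\sum_{l\le m/2}\sin(\omega l)\,\sigma_l .$$

The level sums satisfy $(s+3)\sigma_l=2\sigma_{l-1}+\sigma_{l+1}$ for $0\le l\le m$, with the boundary conventions $2\sigma_{-1}=\sigma_0+1$ and $\sigma_{m+1}=2\sigma_m$. Thus $\sigma_l=C_1\rho^l+C_2(2/\rho)^l$, where $\rho$ is the root near 1 of $\rho+2/\rho=s+3$. Expanding,

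$$\ln\rho=-s+\tfrac32s^2+O(|s|^3)=-\mathrm j\omega-\frac{z+3/2}{m}+O(m^{-3/2}).$$

The condition at the leaves gives $C_2=O(\sqrt m\,2^{-m})\,C_1$. The condition at the root then gives $C_1\to1$. Consequently, uniformly for $l\le m/2$,

$$\sigma_l=\mathrm e^{-\mathrm j\omega l}\,\mathrm e^{-(z+3/2)l/m}+o(1).$$

Substitution gives

$$N(s)=1-\frac3m\sum_{l\le m/2}\big(1-\mathrm e^{-2\mathrm j\omega l}\big)\mathrm e^{-(z+3/2)l/m}+o(1).$$

The oscillating part of the sum is a geometric series of size $O(\sqrt m)$. Hence

$$N(s)\to N_\infty(z)=1-3\int_0^{1/2}\mathrm e^{-(z+3/2)t}\,dt .$$

Since $N_\infty(0)=2\mathrm e^{-3/4}-1<0$ and $N_\infty(+\infty)=1$, this function has a real zero $z_0>0$. Fix a circle around $z_0$, inside $\operatorname{Re}z>0$, on which $N_\infty\neq0$.

*Step 2: the sum in (10).* The leaf part of $\zeta$ is an eigenvector of $L$ with eigenvalue 1 and squared norm $2^m/m$. It is orthogonal to the $L$-invariant subspace of vectors that are constant on levels. The rest of $k$ lies in that subspace and contributes $O(2^{m/2})$ to $\mu=k^TLk$. Therefore $\mu\ge2^m/m$, and on the circle

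$$\sum_l\lambda_l\alpha_l^2\frac s{s+\lambda_l}=\frac{2^m}m\cdot\frac s{s+1}+O(2^{m/2})=o(\mu).$$

*Step 3: instability.* Let $0<Y-p\le\min\{1,\ \mu/(2\operatorname{tr}L)\}$. If $\beta\le\mu/2$, then $\operatorname{tr}J\le0$ by (7), so the equilibrium is not stable.

If $\beta>\mu/2$, divide (10) by $\beta$. On the circle, its left side becomes $N_\infty(z)+o(1)$, uniformly in these $\beta$ and $p$. For large $m$, Rouché's theorem gives a root with $\operatorname{Re}s>0$. ∎
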